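# A direct proof of the linear time subset scanning theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that a subset of $N$ data records is scored by a quasi-convex function $F(X,Y)$ of two sums $X=\sum x_i$ and $Y=\sum y_i$, where every $y_i$ is positive and $F$ is non-decreasing in $X$. Neill (2012) proved that some highest scoring subset consists of the top $j$ records in order of $x_i/y_i$, where $j=0$ is allowed. We prove this theorem in one paragraph, using each hypothesis once. The proof applies the Neyman–Pearson threshold inequality with a threshold read off from the subset under consideration. It needs no exchange argument, induction, extreme points or separation theorem. It also shows more: every subset is matched or beaten by one of the two top-$j$ sets whose values of $Y$ bracket its own.

*Keywords*: Event detection; Neyman–Pearson lemma; Quasi-convexity; Scan statistics; Subset scan

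## 1. Introduction

This paper gives a short proof of the theorem on which fast subset scanning rests. In disease surveillance and similar tasks, an emerging event may affect any group of the $N$ locations being monitored, so there are $2^N$ groups to score. Theorem 1 of Neill (2012) reduces this search to a sort and a single pass through the data. It applies whenever the score is a quasi-convex function of a total count and a total of positive baselines, and is non-decreasing in the count. Its conclusion is called the 'linear time subset scanning' (LTSS) property.

The arguments known to us for results of this kind begin with an optimal subset and work out its structure. They show either that it can be rearranged without loss, or that it can be taken to be a vertex of a polygon, whose vertices are then classified. We instead take an arbitrary subset and name two candidates, one of which scores at least as highly. The candidates depend only on the total baseline of the subset and on the sorted data. They are the same for every admissible score function.

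The inequality that we use is classical. It is the step behind the lemma of Neyman and Pearson (1933) and behind the solution of the fractional knapsack problem by Dantzig (1957). Our contribution is the observation that a single application of it, at the right threshold, proves the whole theorem. The proof is in Section 3.1 and relies on no other result. Sections 3.2 and 3.3 recover Neill's other two theorems, and Section 3.4 compares the proof with earlier arguments.

## 2. Score functions for event detection

Let $D=\{R_1,\ldots,R_N\}$, $N\geq1$, be a set of records, where record $R_i$ carries a real number $x_i$ and a positive number $y_i$. In the spatial scan of Kulldorff (1997), these are the observed count and the baseline of a location. For $S\subseteq D$, write

$$X(S)=\sum_{R_i\in S}x_i,\qquad Y(S)=\sum_{R_i\in S}y_i .$$

We call $(X(S),Y(S))$ the *point* of $S$. Let $F$ be a function on a convex subset of the plane that contains the points of all subsets, and define the *score* of $S$ as $F(S)=F(X(S),Y(S))$. The value $+\infty$ is permitted. Two properties of $F$ will be needed.

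(a) $F$ is *non-decreasing in $X$* if $F(X,Y)\leq F(X',Y)$ whenever $X\leq X'$ and both points are in its domain.

(b) $F$ is *quasi-convex* if its value at any point of a line segment in its domain is at most the larger of its values at the two ends.

We make no assumption of continuity, differentiability or strict monotonicity, and the $x_i$ may have either sign.

## 3. Linear time subset scanning

The *priority* of record $R_i$ is $x_i/y_i$. Number the records so that

$$x_1/y_1\geq x_2/y_2\geq\cdots\geq x_N/y_N,$$

breaking ties in any way. Define the *prefixes* $P_0=\emptyset$ and $P_j=\{R_1,\ldots,R_j\}$ for $1\leq j\leq N$. The LTSS property is the identity

$$\max_{S\subseteq D}F(S)=\max_{0\leq j\leq N}F(P_j). \tag{1}$$

The range of $j$ needs a comment. The definition printed in Neill (2012) starts at $j=1$, but the proof given there counts the empty set among the prefixes, and so establishes identity (1). The empty prefix cannot be omitted in general.

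*Example 1*: take $F=X-Y$, $(x_1,y_1)=(6,10)$ and $(x_2,y_2)=(1,2)$. The prefixes $P_1$ and $P_2$ score $-4$ and $-5$, whereas $\{R_2\}$ scores $-1$ and $\emptyset$ scores $0$. Thus the version without $P_0$ fails, even if only non-empty subsets $S$ compete.

Given identity (1), the printed version holds exactly when some non-empty prefix scores at least $F(\emptyset)$. This is automatic when $F(S)\geq F(\emptyset)$ for all $S$, as is the case for the likelihood ratio statistics of Section 3.2.

### 3.1. Proof of linear time subset scanning property by thresholding

Since $0=Y(P_0)<Y(P_1)<\cdots<Y(P_N)=Y(D)$, every subset $S$ has an index $j\in\{1,\ldots,N\}$ such that

$$Y(P_{j-1})\leq Y(S)\leq Y(P_j). \tag{2}$$

*Theorem 1.* Let all $y_i$ be positive, and let $F$ be quasi-convex and non-decreasing in $X$. If $S$ and $j$ satisfy condition (2), then

$$F(S)\leq\max\{F(P_{j-1}),F(P_j)\}.$$

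In particular, the LTSS property (1) holds.

*Proof.* Put $g=x_j/y_j$. The numbers $x_i-gy_i$ are non-negative for $i<j$, zero for $i=j$ and non-positive for $i>j$. Their sum over a subset, which is $X-gY$, therefore attains its largest value $c$ at both $P_{j-1}$ and $P_j$. Thus $X(S)\leq c+gY(S)$, and the points of $P_{j-1}$ and $P_j$ lie on the line $X=c+gY$. By condition (2), the point $(c+gY(S),Y(S))$ lies between them on that line. Monotonicity and then quasi-convexity give

$$F(S)\;\leq\;F\bigl(c+gY(S),\,Y(S)\bigr)\;\leq\;\max\{F(P_{j-1}),F(P_j)\}.\qquad\square$$

*Example 2*: let the records be $(8,1)$, $(6,2)$ and $(3,3)$, and let $S=\{R_2\}$. Then $j=2$ and $g=3$. The numbers $x_i-gy_i$ are $5$, $0$ and $-6$, so $c=5$. The proof moves the point $(6,2)$ of $S$ to $(11,2)$, which is midway between the prefix points $(8,1)$ and $(14,3)$.

Because theorem 1 says which prefixes to use, it also solves some constrained problems.

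*Corollary 1.* Under the assumptions of theorem 1, let $0\leq a<b\leq N$. Among the subsets with $Y(P_a)\leq Y(S)\leq Y(P_b)$, the highest score is attained by one of $P_a,\ldots,P_b$. This follows because these prefixes satisfy the constraint, and the index in condition (2) can be chosen with $a<j\leq b$.

### 3.2. Linear time subset scanning for likelihood ratio statistics

Neill (2012) checked the hypotheses of theorem 1 for particular statistics by computing Hessians. It is quicker to leave the likelihood unmaximized, as in Speakman *et al.* (2016). A supremum of affine functions of $(X,Y)$, each with a non-negative coefficient of $X$, is convex and non-decreasing in $X$. Theorem 1 applies to any such score.

*Corollary 2.* For non-negative counts $x_i$, not all zero, and positive baselines $y_i$, Kulldorff's statistic has the LTSS property.

*Proof.* Up to an additive constant, the statistic is the Poisson log-likelihood maximized over an inside rate $p$ and an outside rate $q$:

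$$\sup_{p\geq q>0}\bigl[X\log p-pY+\{X(D)-X\}\log q-q\{Y(D)-Y\}\bigr].$$

The bracket is affine in $(X,Y)$, and the coefficient of $X$ is $\log(p/q)\geq0$. $\square$

Next consider expectation-based scan statistics (Neill *et al.*, 2005). Record $R_i$ has an observation $w_i$ from a regular one-parameter exponential family. Up to a term that is free of $\mu$, its log-likelihood is

$$\ell_i(\mu)=T(w_i)\,\theta_i(\mu)-\psi_i\{\theta_i(\mu)\}.$$

Here $\mu=\psi_i'\{\theta_i(\mu)\}$ is the mean of $T$, and $\theta_i$ is smooth with $\theta_i'>0$. Given null means $\mu_i\neq0$ such that $q\mu_i$ is an admissible mean for all $q\geq1$, the score is

$$F(S)=\sup_{q>1}\sum_{R_i\in S}\{\ell_i(q\mu_i)-\ell_i(\mu_i)\}.$$

The family is *separable* if $\theta_i(q\mu_i)=z_i\theta_0(q)+v_i$, with $z_i$ and $v_i$ independent of $q$.

*Corollary 3* (Neill (2012), theorem 2). For a separable family as above, $F$ has the LTSS property with priority $T(w_i)/\mu_i$.

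*Proof.* Differentiating the separability condition gives $z_i\mu_i\theta_0'(q)=\mu_i^2\theta_i'(q\mu_i)>0$. After changing the signs of $\theta_0$ and all the $z_i$ if necessary, we therefore have $\theta_0'>0$ and $z_i\mu_i>0$. Put $x_i=z_iT(w_i)$ and $y_i=z_i\mu_i$. The derivative of $\ell_i(q\mu_i)$ with respect to $q$ is $(x_i-qy_i)\theta_0'(q)$, so

$$F(S)=\sup_{q>1}\int_1^q\{X(S)-uY(S)\}\,\theta_0'(u)\,\mathrm du .$$

Each integral is linear in $(X,Y)$ with a positive coefficient of $X$, and $x_i/y_i=T(w_i)/\mu_i$. $\square$

In both corollaries $F(S)\geq F(\emptyset)$ for all $S$, as we see by taking $p=q$ in the first and letting $q\downarrow1$ in the second. The prefix $P_0$ may therefore be dropped.

### 3.3. Strong linear time subset scanning

A score has the *strong* LTSS property if $P_j$ is a highest scoring subset of cardinality $j$ for every $j$. Neill (2012) treated this property by a separate substitution argument. It is the case of our proof in which the intermediate point is an end of the segment.

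*Corollary 4* (Neill (2012), theorem 3). If $F(S)=F(X(S),|S|)$ is non-decreasing in $X$, then it has the strong LTSS property with priority $x_i$. Quasi-convexity is not required.

*Proof.* Take every $y_i=1$, and let $|S|=j\geq1$. With $g$ and $c$ as in the proof of theorem 1, we have $X(S)\leq c+gj=X(P_j)$. Hence $F(S)\leq F(P_j)$. $\square$

### 3.4. Comparison with related methods

We know of three other approaches to theorem 1.

(a) *Exchange.* The proof by 'inclusion' in Neill (2012) measures how far a subset is from being a prefix by a difference of two priority ranks. It chooses an optimal subset that minimizes this measure, and checks that one deletion and one insertion each reduce the measure. It then computes a convex combination of the two resulting points and derives a contradiction. Our final display keeps Neill's idea of increasing $X$ at fixed $Y$ until a segment is reached. However, our segment already joins two prefixes, so the measure, the extremal choice, the computation and the contradiction all disappear.

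(b) *Extreme points.* A quasi-convex function on the convex hull of the $2^N$ points is maximized at a vertex. Each vertex is the unique maximizer of some linear function, and so is the point of a set obtained by thresholding the priorities. Such a set may come from either end of the ordering, and a further argument from monotonicity is needed to discard the wrong end. Extreme point methods of this kind appear in work on likelihood ratio quantizers (Tsitsiklis, 1993; Pensia *et al.*, 2023) and on convex maximization (Onn and Rothblum, 2004; Han *et al.*, 2026). Our segment is part of the boundary of the same polygon. We write it down directly, so we need neither of the two facts about vertices, and the wrong end never arises.

(c) *Linearization.* If the score is a supremum of additive functions, we can fix the parameter and keep the records that contribute positively (Speakman *et al.*, 2016). This is short, but such scores are convex. The argument does not directly cover quasi-convex scores such as $X/(1+Y)$, and the usual way to extend it is through a separation theorem. The difference lies in the threshold: linearization obtains it from $F$, whereas we obtain it from $Y(S)$.

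The inequality $X(S)\leq c+gY(S)$ is Dantzig's (1957) knapsack bound for capacity $Y(S)$. In testing language, it says that no test is more powerful than the randomized likelihood ratio test of the same size. Weinstein and Zeckhauser (1973) discussed the equivalence of these two problems. Our proof uses quasi-convexity only on $N$ segments, and the idea of requiring it only in prescribed directions appears in Hwang and Rothblum (1996).

Optimality of consecutive groups in a sorted order also has a long history. Chakravarty *et al.* (1985) gave sufficient conditions for it and related them to the Neyman–Pearson lemma, and Pehlivanian and Neill (2023) extended LTSS to partitions with several parts. These papers treat a broader problem than ours, and we cite them for their results without having compared their proofs line by line. We do not know of an earlier appearance of the proof in Section 3.1, although an argument with such classical ingredients may be known as folklore.

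## 4. Conclusions

For positive $y_i$ and a quasi-convex score that is non-decreasing in $X$, the LTSS theorem reduces to one fact: a sum is largest when it includes its positive terms and omits its negative terms. Applied at the priority of the record where the cumulative baseline reaches $Y(S)$, this fact bounds the score of $S$ by the scores of two adjacent prefixes. The same inequality gives the strong LTSS theorem, so a single argument replaces both inclusion and substitution.
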